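# The sample complexity of ellipsoidal safety certificates under a Gaussian process prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wabersich and Zeilinger certify an ellipsoid as safe by combining linear feedback with a quadratic bound on an unknown nonlinearity. For large systems with sparse data they propose a Gaussian process prior. We determine how sparse the data can be. Consider $n$ states, $m\le n$ bounded inputs, a given well-conditioned ellipsoid, and a normalized squared exponential prior with fixed length scale. For fixed accuracy and confidence and large $n$, $O(nm)$ adaptively chosen noise-free samples yield a certificate that matches, to that accuracy, the best margin of any linear feedback designed with complete knowledge of the dynamics. For $m\le n/2$ we construct plants with a constant margin on which any gain computed from $nm/8$ samples is unsafe with high probability. By comparison, the worst case over simultaneous componentwise confidence bands can fail to give a certificate with any polynomial number of samples. The upper bound concerns data only, and the procedure is not computationally efficient.

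## I. Introduction

A learning controller can be supervised by a backup controller that takes over on the boundary of a safe set. When part of the dynamics is unknown, the backup and its certificate have to be obtained from measurements.

In [1], the safe set is an ellipsoid with a given shape matrix $P$, and the backup is a linear gain. The unknown term $d$ enters the design through a quadratic upper bound on $x^\top Pd(x)$. To avoid dense data, Section IV of [1] places a Gaussian process (GP) prior on $d$ and bounds the worst case within a confidence band. The extension is aimed at high-dimensional systems, but the amount of data it needs is not analyzed. We ask how many samples any method needs in this model before further samples stop being useful.

*Contributions:* We fix the ellipsoid and use the prior of [1], under the normalization in Assumptions II.1 and II.2. Samples are noise-free and may be chosen adaptively. The benchmark is a designer who knows $d$ exactly and selects the best admissible gain. For large $n$ we prove the following.

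1. For every such plant, $O(nm)$ samples inside the ellipsoid suffice to certify the benchmark margin up to any fixed $\varepsilon$, with any fixed confidence (Theorem III.6). The accuracy affects only the constant factor and the threshold on $n$.
2. For $m\le n/2$ and small $\varepsilon$, this order is optimal. On an explicit plant with a constant benchmark margin, $nm/8$ samples do not suffice even to guess a safe gain (Theorem IV.1).
3. For each fixed $k$, the error in estimating $d$ from $n^k$ samples stays bounded away from zero. For the unit ball, the worst case over a simultaneous componentwise band then exceeds the posterior mean by order $\sqrt n$ (Proposition IV.2).

The worst-case sample complexity is therefore proportional to the number of entries of the gain. Near-optimal certificates become available while a constant part of the nonlinearity is still unknown.

*Related work:* GP safety certificates usually rest on error bounds that hold uniformly over the state space [2], [3]. Confidence bounds also underlie sample guarantees for robust GP optimization [4]. Learning $d$ to accuracy $\varepsilon$ costs a power of $n$ whose exponent diverges as $\varepsilon\to0$, by Proposition IV.2. We know of no earlier guarantee relative to the fully informed design whose exponent is independent of $\varepsilon$.

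The Borell–TIS inequality is used in [5], [6] to bound a posterior supremum directly. We use it in the same way to certify a gain once it has been selected. Our contribution concerns the selection. Sharp rates for Lyapunov-based control appear in [7], for a parametric drift class and for the probability of a violation from a random initial state. Here the condition must hold on the entire boundary.

The proof borrows from the theory of spin glasses. Subag [8] and Huang and Sellke [9] use many nearly orthogonal near-maximizers to obtain uniform concentration and strong lower-tail bounds for isotropic fields. We need a statement of this kind for a posterior without symmetry. Lemma III.4 adapts Chatterjee's proof of disorder chaos [10], which combines an interpolation due to Latała with log-convexity. Lemma III.2 is in the spirit of Eldan's measure decompositions [11]. Charging errors to information about the optimal decision follows Russo and Van Roy [12].

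*Structure of the paper:* Section II defines the problem. Section III proves the upper bound, and Section IV proves the lower bounds. Section V concludes.

*Notation:* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a matrix or multilinear map, and $\mu(\varphi)=\int\varphi\,d\mu$. Entropy and mutual information, in nats, are $\mathsf H$ and $\mathsf I$. Constants $C$ depend only on the parameters $\ell,L$ below and may change between lines. Constants $C_\eta,c_\eta>0$ may also depend on $\eta$. All optimizers are selected measurably.

## II. Problem description

As in [1], the plant is
$$\dot x=Ax+Bu+d(x),\qquad x\in\mathbb R^n,\quad u\in\mathbb U\subset\mathbb R^m,\tag{1}$$
with known $A$, $B$ and polytope $\mathbb U$, and with $1\le m\le n$. We are given an ellipsoid $\mathcal S=\{x:x^\top Px\le1\}$ that satisfies the state constraints. The admissible gains form the convex set $\mathcal K=\{K:K\mathcal S\subseteq\mathbb U\}$. Define
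$$\Phi(K)=\max_{x\in\partial\mathcal S}x^\top P\big(Ax+BKx+d(x)\big),\qquad \Phi^*=\min_{K\in\mathcal K}\Phi(K).\tag{2}$$
The inequality $\Phi(K)\le0$ is the safety condition (4c) of [1]. If $\Phi(K)>0$, then $\mathcal S$ is not invariant under $u=Kx$. Thus $-\Phi^*$ is the best margin available with unlimited data.

**Assumption II.1.** We have $d=c_\mu+f$, where $c_\mu\in\mathbb R^n$ is known. The components of $f$ are independent centered GPs with covariance $n^{-1}\exp(-|x-x'|^2/2\ell^2)$.

**Assumption II.2.** For some $L\ge1$, we have $I\preceq P\preceq LI$, $\|B\|\le L$ and $0\in\mathbb U\subseteq[-L,L]^m$.

**Remark II.3.** The factor $1/n$ fixes the unit of time so that $\mathbb E|f(x)|^2=1$. Accuracy is therefore measured relative to the size of the unknown vector field. No bound is imposed on $A$ or $c_\mu$.

**Definition II.4.** An *$N$-sample procedure* observes $d(x)$ at no more than $N$ states and returns a gain $\hat K\in\mathcal K$. Each choice may depend on the known plant data, on earlier observations and on independent randomness.

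Probabilities refer to the prior and to this randomness, unless they are called posterior probabilities.

## III. Safety certificates from $O(nm)$ samples

We begin with the idea and some tools. We then derive a lower bound on the value of a gain that depends on $f$, and use it to analyze the sampling procedure.

### A. Motivating example

Let $P=I$ and fix $K$ in advance. Each value $x^\top f(x)$ on the sphere has variance $1/n$. Hence $\Phi(K)$ is typically within $O(n^{-1/2})$ of its mean, and it can be predicted without any data.

Data are needed to choose $K$. Suppose that the worst boundary points form a cloud around a point $z$. A designer who knows $f$ can tune $K$ against the first and second derivatives of $f$ at $z$. Informally, we show that this is the designer's only advantage. The remaining terms have so many scattered near-maximizers that $nm$ parameters cannot be tuned against all of them. The cloud moves when $K$ changes, so the procedure has to track it.

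### B. Gaussian tools

We use the following standard facts. See [13] for (F2) and (F4), and [14] for (F3).

- **(F1)** After adaptive sampling, the posterior is Gaussian and is given by the usual formulas at the realized sample locations. Further conditioning decreases its covariance in the semidefinite order.
- **(F2)** *Borell–TIS.* Consider a continuous GP on a compact set, with any mean and with variances at most $\sigma^2$. Its maximum exceeds its expected value by $t$ with probability at most $e^{-t^2/2\sigma^2}$. The same bound holds for downward deviations.
- **(F3)** *Talagrand.* Suppose a finite or infinite random sequence $g$ has relative entropy $D$ with respect to the standard Gaussian law. Then it can be coupled to a standard Gaussian $g'$ with $\mathbb E|g-g'|^2\le2D$.
- **(F4)** *Sudakov and dual Sudakov.* If $J$ centered jointly Gaussian variables have pairwise $L^2$ distances at least $\sigma$, their expected maximum is at least an absolute constant times $\sigma\sqrt{\log J}$. For any norm $\|\cdot\|_*$, the Euclidean ball of radius $r$ is covered by $\exp(Cr^2(\mathbb E\|g\|_*)^2/\eta^2)$ balls of radius $\eta$ in that norm, where $g$ is standard Gaussian.
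- **(F5)** Let $g,g'$ be standard Gaussian vectors with correlation $\rho\in[0,1]$. Let $\Theta$ be vector-valued, bounded and smooth, with bounded derivative. The Hermite expansion gives $\mathbb E\langle\Theta(g),\Theta(g')\rangle=\sum_iw_i\rho^i$, where $w_i\ge0$ and $\sum_iw_i=\mathbb E|\Theta|^2$. The derivative in $\rho$ equals $\mathbb E\langle\nabla\Theta(g),\nabla\Theta(g')\rangle$.

For every fixed $z$, the prior has the representation
$$f(z+y)=\frac{e^{-|y|^2/2\ell^2}}{\sqrt n}\sum_{p\ge0}\frac{G_p\,y^{\otimes p}}{\ell^p\sqrt{p!}},\tag{3}$$
with independent standard Gaussian $n\times n^p$ arrays $G_p$. Regard $G_p$ as a $(p+1)$-linear form. A net of mesh $1/(2p+2)$ in each argument gives $\mathbb E\|G_p\|^2\le C(p+1)^2n$, and $\operatorname{Var}\|G_p\|\le C$ by (F2). Termwise differentiation now shows that
$$M(f)=\max_{0\le j\le3}\ \sup_{|x|\le3}\|D^jf(x)\|$$
satisfies
$$\mathbb EM(f)^2\le C,\qquad \mathbb P(M(f)\le C)\to1\quad(n\to\infty),\tag{4}$$
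with $C$ depending only on $\ell$.

A *functional* is a map $\Lambda(f)=\sum_iv_i^\top f(x_i)$ with $\sum_i|v_i|<\infty$ and $|x_i|\le3$. Under any posterior, $f$ is its mean plus a linear image of a standard Gaussian sequence $g$. If $f,f'$ correspond to $g,g'$, then Cauchy–Schwarz gives, for all functionals simultaneously,
$$|\Lambda(f)-\Lambda(f')|\le\operatorname{Var}(\Lambda)^{1/2}\,|g-g'|.\tag{5}$$

### C. Discretization and sampling pattern

Fix a working accuracy $\eta\in(0,1)$ and an $\eta$-net $\mathcal N\subset\partial\mathcal S$ with $|\mathcal N|\le(3/\eta)^n$. Put $F_f(x)=x^\top Pf(x)$ and
$$q(x,K)=\max_{x'\in\partial\mathcal S,\ |x'-x|\le\eta}x'^\top P(Ax'+BKx'+c_\mu),$$
$$\Psi(K)=\max_{x\in\mathcal N}\,[F_f(x)+q(x,K)].$$
The function $q(x,\cdot)$ is known, convex and $L^2$-Lipschitz in the operator norm. Moreover,
$$|\Psi(K)-\Phi(K)|\le2L\eta M(f)\quad\text{for all }K.\tag{6}$$

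For $j=1,2$, define the stencil
$$\mathcal Z_j(z)=\Big\{z+h\alpha:\ \alpha\in\mathbb Z_{\ge0}^n,\ \textstyle\sum_i\alpha_i\le j\Big\}.$$
It has $\binom{n+j}{j}$ points. We take $h\le\eta/(2\sqrt L)$, so that the stencil lies in $\mathcal S$ whenever $z\in(1-\eta)\mathcal S$.

**Lemma III.1.** *For sufficiently small $h$, independent of $z$, there are positive semidefinite kernels $k_1,k_2$ on $\{|y|\le2\}$ with*
$$|k_j(y,y')|\le C|y^\top y'|^{j+1}+n^{-2}$$
*and the following property. Given any data that include $\mathcal Z_j(z)$, the posterior covariance of $y\mapsto f(z+y)$ is at most $n^{-1}k_j(y,y')I$ in the semidefinite order of kernels.*

*Proof.* Interpolate $e^{|y|^2/2\ell^2}f(z+y)$ at the nodes $y=h\alpha$ by a polynomial of degree at most $j$. As $h\to0$, the interpolant converges to the Taylor polynomial in mean square, uniformly for $|y|\le2$. Indeed, the Taylor remainder is $O(h^{j+1})$ at the nodes, and the Lagrange polynomials are $O(h^{-j})$.

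Let $r(y)$ be the interpolation error multiplied by $e^{-|y|^2/2\ell^2}$, and write its prior covariance as $n^{-1}k_jI$. By (3), $k_j$ converges uniformly to
$$e^{-(|y|^2+|y'|^2)/2\ell^2}\sum_{p>j}\frac{(y^\top y'/\ell^2)^p}{p!}.$$
This gives the bound for small $h$. The difference $f(z+y)-r(y)$ is a linear combination of observed values, so the last assertion follows from (F1). ∎

### D. A lower bound for gains that depend on the nonlinearity

Call a probability measure $\mu$ with mean $\zeta$ *$s$-concentrated* if
$$\int e^{\theta^\top(x-\zeta)}d\mu(x)\le e^{|\theta|^2/2s}\quad\text{for all }\theta\in\mathbb R^n.$$

**Lemma III.2.** *Let $\mu$ be a probability measure on $\mathcal N$ and let $s>0$. There is an $s$-concentrated probability measure $\mu'\le e^{2s}\mu$.*

*Proof.* Let $\zeta$ maximize $Z(\zeta)=\int e^{-s|x-\zeta|^2/2}d\mu$, and put $d\mu'=e^{-s|x-\zeta|^2/2}d\mu/Z(\zeta)$. Since $\mathcal N$ has diameter at most 2, we have $Z(\zeta)\ge e^{-2s}$. The first-order condition says that $\zeta$ is the mean of $\mu'$. The inequality $Z(\zeta+\theta/s)\le Z(\zeta)$ is the required concentration bound. ∎

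**Lemma III.3.** *Let $f$ have a posterior law, let $O$ consist of finitely many values of $f$, and let $Y$ be a function of $f$ with finite range. On an extended probability space there are a copy $f'$ of $f$ that is independent of $Y$, and variables $\Delta_1,\Delta_2$, such that*
$$\mathbb E\Delta_1^2\le2\mathsf I(Y;O),\qquad \mathbb E\Delta_2^2\le2\mathsf H(Y),$$
*and, for all functionals simultaneously,*
$$|\Lambda(f)-\Lambda(f')|\le\Delta_1\operatorname{Var}(\Lambda)^{1/2}+\Delta_2\operatorname{Var}(\Lambda\mid O)^{1/2}.$$

*Proof.* Choose Gaussian coordinates $g=(g_1,g_2)$ in which observing $O$ is equivalent to observing $g_1$. Given $Y$, couple $g_1$ to a standard Gaussian $g_1'$ by (F3). Given $(Y,g_1)$, couple $g_2$ to a standard Gaussian $g_2'$ by (F3), using independent randomization.

Then $g_1'$ is independent of $Y$, and $g_2'$ is independent of $(Y,g_1,g_1')$. So $(g_1',g_2')$ is standard and independent of $Y$. The variables $\Delta_i=|g_i-g_i'|$ have second moments at most $2\mathsf I(Y;g_1)$ and $2\mathsf I(Y;g_2\mid g_1)\le2\mathsf H(Y)$. Apply Cauchy–Schwarz to each block, as in (5). ∎

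For the rest of this subsection, fix data that include $\mathcal Z_1(z)$ for some $z\in\mathcal S$. Expectations and information quantities refer to the resulting posterior. Let $\pi$ be an $\eta^6n$-concentrated measure on $\mathcal N$ with mean $\bar z$, and let $X\sim\pi$ be coupled to $f$ in any way. For $x,x'\in\mathcal N$ write
$$y=x-\bar z,\qquad y'=x'-\bar z,\qquad R=y^\top y',\qquad \check F_f(x)=x^\top Pf(z+y).$$
Then $|y|\le2$ and
$$|\check F_f-F_f|\le LM(f)\,|z-\bar z|.\tag{7}$$

The next lemma replaces $X$ by a widely spread random measure of almost the same value.

**Lemma III.4.** *There are probability measures $\mu_f$ on $\mathcal N$, depending on $f$, such that*

*(a) $\mathbb E\mu_f=\pi$;*

*(b) $\mathbb E\mu_f(\check F_f)\ge\mathbb E\check F_f(X)-2\eta$;*

*(c) $\mathbb E(\mu_f\otimes\mu_f)\{|R|>\eta^2\}\le e^{1-c_\eta n}$.*

*Proof.* Write $\check F_f(x)=\bar F(x)+\psi(x)^\top g$, where $g$ is a finite standard Gaussian vector determined by $f$. By (F1), $|\psi(x)|\le L/\sqrt n$.

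*1) A Gibbs measure with average $\pi$.* Let $\beta=\eta^{-1}\log(3/\eta)$. Over functions $a$ on the support of $\pi$, minimize
$$\mathbb E\log\sum_xe^{\beta n\check F_f(x)+a(x)}-\pi(a).$$
The objective is unchanged by adding a constant to $a$, and it is coercive on $\{\max a=0\}$. At a minimizer, the measure $\nu_g(x)\propto e^{\beta n\check F_f(x)+a(x)}$ satisfies $\mathbb E\nu_g=\pi$.

The logarithm of the sum is at least $\beta n\check F_f(X)+a(X)$ and at most $\nu_g(\beta n\check F_f+a)+\log|\mathcal N|$. Taking expectations cancels $\pi(a)$ and gives
$$\mathbb E\nu_g(\check F_f)\ge\mathbb E\check F_f(X)-\eta.\tag{8}$$

*2) Weakly correlated fields.* Under $\mathbb E_\rho$, let $g,g'$ have correlation $\rho$. Given $g,g'$, draw $x,\tilde x\sim\nu_g$ and $x',\tilde x'\sim\nu_{g'}$ independently. For $\lambda\ge0$ and a kernel $\Sigma$, set
$$\mathcal L(\Sigma)=\mathbb E_\rho\Big[e^{\lambda R^2}\big(\Sigma(x,x')-\Sigma(x,\tilde x')-\Sigma(\tilde x,x')+\Sigma(\tilde x,\tilde x')\big)\Big].$$
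The kernel $e^{\lambda R^2}$ is positive semidefinite, so it equals $\chi(x)^\top\chi(x')$ for some $\chi$. If $\Sigma(x,x')=\xi(x)^\top\xi(x')$, then $\mathcal L(\Sigma)=\mathbb E\langle\Theta(g),\Theta(g')\rangle$ with
$$\Theta(g)=\nu_g\big(\chi\otimes(\xi-\nu_g(\xi))\big).$$
This is nonnegative by (F5). Hence $\mathcal L$ is monotone in the semidefinite order.

We have $\nabla\nu_g(x)=\beta n\,\nu_g(x)(\psi(x)-\nu_g(\psi))$. So (F5), applied to $\nu_g(\chi)$, gives
$$\frac{d}{d\rho}\mathbb E_\rho e^{\lambda R^2}=\beta^2n^2\mathcal L(\Sigma_0),\qquad \Sigma_0(x,x')=\psi(x)^\top\psi(x').$$
By Lemma III.1, $\Sigma_0$ is dominated by the kernel $n^{-1}(x^\top P^2x')k_1(y,y')$, whose absolute value is at most $C(R^2+n^{-2})/n$. All four pairs in $\mathcal L$ have the same law. If $\tilde R$ has the law of $R$, Hölder's inequality gives $\mathbb ER^{2i}\tilde R^2\le\mathbb ER^{2i+2}$ for all $i\ge0$. Expanding the exponential, we obtain a constant $C_1\ge1$, depending only on $\eta,\ell,L$, with
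$$\frac{d}{d\rho}\mathbb E_\rho e^{\lambda R^2}\le C_1\mathbb E_\rho\big[(nR^2+1)e^{\lambda R^2}\big].\tag{9}$$

At $\rho=0$, the points $x,x'$ are independent with law $\pi$. Therefore $\mathbb E_0e^{tR}\le e^{2t^2/(\eta^6n)}$ for all $t$. Averaging over a Gaussian $t$ gives $\mathbb E_0e^{bnR^2}\le\sqrt2$ for $b=\eta^6/16$.

Put $\rho_0=b/(2C_1)$. By (9), the function $u(\rho)=\mathbb E_\rho e^{(b-C_1\rho)nR^2}$ satisfies $u'\le C_1u$ on $[0,\rho_0]$. Thus $\mathbb E_{\rho_0}e^{bnR^2/2}\le2$, which implies
$$\mathbb E_{\rho_0}(R/4)^{2j}\le\Big(\frac{j}{4bn}\Big)^j\qquad(j\ge1).\tag{10}$$

*3) Strongly correlated fields.* Choose $\rho_1\in[1/2,1)$ with
$$(1-\sqrt{\rho_1})\,L\sqrt{2\log(3/\eta)}\le\eta,$$
and write $\rho_1=\rho_0^\vartheta$ with $\vartheta\in(0,1)$. Applying (F5) to $\nu_g((y/2)^{\otimes2j})$ gives $\mathbb E_\rho(R/4)^{2j}=\sum_iw_i\rho^i$, with $w_i\ge0$ and $\sum_iw_i\le1$. By Hölder's inequality, the value at $\rho_1$ is at most the $\vartheta$-th power of the value at $\rho_0$. Markov's inequality and (10) give
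$$\mathbb P_{\rho_1}(|R|>\eta^2)\le\Big[16\eta^{-4}\Big(\frac{j}{4bn}\Big)^\vartheta\Big]^j.$$
Take $c_\eta=4b(\eta^4/16e)^{1/\vartheta}$ and $j=\lfloor c_\eta n\rfloor$. The probability is then at most $e^{1-c_\eta n}$. This bound is trivial if $j=0$.

*4) Smoothing.* Let $g^\circ=\sqrt{\rho_1}\,g+\sqrt{1-\rho_1}\,\tilde g$ with an independent standard Gaussian $\tilde g$, and define $\mu_f=\mathbb E[\nu_{g^\circ}\mid g]$. Property (a) is immediate. Two conditionally independent copies of $g^\circ$ have correlation $\rho_1$, so step 3 gives (c). Finally, $\mathbb E[g\mid g^\circ]=\sqrt{\rho_1}\,g^\circ$, and hence
$$\mathbb E\mu_f(\check F_f)\ge\mathbb E\nu_g(\check F_f)-(1-\sqrt{\rho_1})\,\mathbb E\max_x\psi(x)^\top g.$$
The last expectation is at most $L\sqrt{2\log(3/\eta)}$. Together with (8), this proves (b). ∎

For a fixed gain $K$, it is clear that $\mathbb E\Psi(K)\ge\mathbb EF_f(X)+\pi(q(\cdot,K))$. We now show that this nearly remains true for a gain chosen with knowledge of $f$.

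**Proposition III.5.** *Let $Y\in\mathcal K$ be a function of $f$ with finite range. Let $O$ be the values of $f$ on $\mathcal Z_2(z)$, and put $\bar M^2=1+\mathbb EM(f)^2$. For $n\ge n_0(\eta,\ell,L)$,*
$$\begin{aligned}\mathbb E\Psi(Y)\ge{}&\mathbb EF_f(X)+\mathbb E\,\pi(q(\cdot,Y))-C\bar M\big(\eta+|z-\bar z|\big)\\&-C_\eta\Big(\frac{\sqrt{\mathsf I(Y;O)}}{n}+\frac{\sqrt{\mathsf H(Y)}}{n^{5/4}}\Big).\end{aligned}\tag{11}$$

*Proof.* *1) Decomposition of $\mu_f$.* Let $s=c_\eta n/8$, with $c_\eta$ from Lemma III.4, and let $\lambda=e^{-2s}$. By Lemma III.2, every probability measure on $\mathcal N$ equals $\lambda$ times an $s$-concentrated measure plus $1-\lambda$ times a probability measure. Iterating gives
$$\mu_f=\sum_{i\ge0}w_i\mu_i,\qquad w_i=\lambda(1-\lambda)^i,$$
where each $\mu_i$ is $s$-concentrated.

Put $\zeta_i=\mu_i(y)$ and $\omega_f=(\mu_f\otimes\mu_f)\{|R|>\eta^2\}$. Since $\mu_i\le\mu_f/w_i$,
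$$|\zeta_i|^2=(\mu_i\otimes\mu_i)(R)\le\eta^2+4\omega_f/w_i^2.$$
The indices with $w_i<\lambda\eta^2$ have total weight less than $\eta^2$, and $|\zeta_i|\le2$ for all $i$. By Lemma III.4(c), the quantity $D_f^2=\sum_iw_i|\zeta_i|^2$ therefore satisfies, for large $n$,
$$\mathbb ED_f^2\le5\eta^2+4\eta^{-4}e^{1-c_\eta n/2}\le6\eta^2.\tag{12}$$

*2) A functional with small variance.* For a vector field $e$, define
$$\Lambda_f(e)=\sum_iw_i\sum_x\mu_i(x)\,x^\top Pe(z+y-\zeta_i).$$
Since $|y-\zeta_i|\le2$,
$$|\Lambda_f(e)-\mu_f(\check F_e)|\le LM(e)D_f.\tag{13}$$
Under the weights $w_i\mu_i(x)$, the vector $v=y-\zeta_i$ follows a mixture of centered $s$-concentrated laws. Two independent copies therefore satisfy $\mathbb E|v^\top v'|^k\le C_\eta n^{-k/2}$ for $k=2,3$. By Lemma III.1, every realization $\Lambda$ of $\Lambda_f$, regarded as a fixed functional, satisfies
$$\operatorname{Var}(\Lambda)\le C_\eta n^{-2},\qquad \operatorname{Var}(\Lambda\mid O)\le C_\eta n^{-5/2}.\tag{14}$$

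*3) Decoupling.* Take $f'$ from Lemma III.3. A maximum is at least an average, and $\mu_{f'}$ is independent of $Y$ with mean $\pi$. Hence
$$\mathbb E\Psi(Y)\ge\mathbb E\mu_{f'}(F_f)+\mathbb E\,\pi(q(\cdot,Y)).$$
By (7), (12), (13) and Cauchy–Schwarz,
$$\mathbb E\mu_{f'}(F_f)\ge\mathbb E\Lambda_{f'}(f)-C\bar M(\eta+|z-\bar z|).$$
Lemma III.3 holds for all functionals at once, so it applies to $\Lambda_{f'}$. With (14), it bounds $\mathbb E|\Lambda_{f'}(f)-\Lambda_{f'}(f')|$ by the last error term in (11). Finally, (12), (13), Lemma III.4(b) and (7) give
$$\mathbb E\Lambda_{f'}(f')\ge\mathbb EF_f(X)-C\bar M(\eta+|z-\bar z|).$$
Combining these estimates proves (11). ∎

### E. Computation of the controller and certificate

The procedure maintains a gain $K_t$ and a center $z_t$. A penalty keeps successive centers close on average. The large stencil is sampled only rarely.

**Algorithm 1.** Set $K_1=0$ and $z_1=0$. For $t=1,\dots,T$:

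1. Sample $d$ on $\mathcal Z_1((1-\eta)z_t)$. Let $\mathbb E_t$ denote posterior expectation at this point.
2. Let $\pi_t^0$ be the posterior law of the maximizer $x_t^*(f)$ of $F_f(x)+q(x,K_t)-\eta|x-z_t|^2$ over $\mathcal N$.
3. Apply Lemma III.2 to $\pi_t^0$ with $s=\eta^6n$. Call the result $\pi_t$ and its mean $z_{t+1}$.
4. Let $\Gamma_t$ be a subgradient of $\varphi_t(K)=\pi_t(q(\cdot,K))$ at $K_t$. Let $K_{t+1}$ be the Frobenius projection of $K_t-\eta^3\Gamma_t$ onto $\mathcal K$.
5. With probability $1/n$, independently of everything else, sample $d$ on $\mathcal Z_2((1-\eta)z_t)$.

Return $\hat K=T^{-1}\sum_{t=1}^TK_t$.

**Theorem III.6.** *Fix $\ell>0$, $L\ge1$ and $\varepsilon,\delta\in(0,1)$. There are $C_*$ and $n_0$, depending only on these four numbers, with the following property. For every plant with $n\ge n_0$ that satisfies Assumptions II.1 and II.2, there is a $C_*nm$-sample procedure that samples only in $\mathcal S$ and returns $\hat K\in\mathcal K$ and a number $\hat\Phi$ with*
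$$\mathbb P\big(\Phi(\hat K)>\hat\Phi\ \big|\ \mathrm{data}\big)\le e^{-n\varepsilon^2/32L^2},\qquad \mathbb P\big(\hat\Phi\le\Phi^*+\varepsilon\big)\ge1-\delta.$$

*Proof.* We analyze Algorithm 1 with $T\ge m$.

*1) The benchmark.* Every row of an admissible gain has norm at most $L^{3/2}$, so $\|K\|_F^2\le L^3m$ on $\mathcal K$. A standard Gaussian $m\times n$ matrix has expected operator norm at most $2\sqrt n$. By (F4), $\mathcal K$ contains an operator-norm $\eta$-net of size at most $e^{C_\eta nm}$. Let $Y$ be a net point nearest to a minimizer of $\Phi$. By (4) and (6),
$$\mathsf H(Y)\le C_\eta nm,\qquad \mathbb E\Psi(Y)\le\mathbb E\Phi^*+C\eta.\tag{15}$$

*2) The measure $\pi_t$ is nearly optimal.* For $z\in\mathcal S$, put
$$\Psi_z(K)=\max_{x\in\mathcal N}\,[F_f(x)+q(x,K)-\eta|x-z|^2],$$
so that $\Psi-4\eta\le\Psi_z\le\Psi$.

Reweight the current posterior by the density $\pi_t(x_t^*(f))/\pi_t^0(x_t^*(f))$, and draw $\hat f$ from the resulting law. Then $X_t=x_t^*(\hat f)$ has law $\pi_t$. The density is at most $e^{2\eta^6n}$. By (F3) and (5), we can therefore couple $\hat f$ to $f$ so that
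$$\mathbb E_t\max_{\mathcal N}|F_{\hat f}-F_f|\le2L\eta^3.$$
Since $X_t$ is an exact maximizer for $\hat f$,
$$\mathbb E_tF_f(X_t)+\varphi_t(K_t)-\eta\,\mathbb E_t|X_t-z_t|^2\ge\mathbb E_t\Psi_{z_t}(K_t)-4L\eta^3.\tag{16}$$

*3) The centers move slowly.* The mean of $X_t$ is $z_{t+1}$, so
$$\mathbb E_t|X_t-z_t|^2=\mathbb E_t|X_t-z_{t+1}|^2+|z_{t+1}-z_t|^2.$$
Inserting this in (16) gives
$$\eta|z_{t+1}-z_t|^2\le\mathbb E_t\big[\Psi_{z_{t+1}}(K_t)-\Psi_{z_t}(K_t)\big]+4L\eta^3.$$
Since $\|\Gamma_t\|_F\le L^2$, replacing $K_t$ by $K_{t+1}$ changes any $\Psi_z$ by at most $L^4\eta^3$. In particular, $\Psi_{z_{T+1}}(K_{T+1})-\Psi_{z_1}(K_1)\le4\eta+TL^4\eta^3$. Taking expectations and telescoping, we obtain
$$\frac1T\sum_t\mathbb E|z_{t+1}-z_t|^2\le\frac4T+C\eta^2.\tag{17}$$

*4) The large stencils carry little information on average.* Let $O_t$ be the values of $f$ on $\mathcal Z_2((1-\eta)z_t)$. Let $H_t$ and $I_t$ denote $\mathsf H(Y)$ and $\mathsf I(Y;O_t)$ under the posterior $\mathbb E_t$. Step 5 of the algorithm reveals $O_t$ with probability $1/n$, so $\mathbb EH_{t+1}\le\mathbb EH_t-\mathbb EI_t/n$. Consequently $\sum_t\mathbb EI_t\le n\mathsf H(Y)$ and $\mathbb EH_t\le\mathsf H(Y)$. By (15), Jensen's inequality and $m\le n$,
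$$\frac1T\sum_t\mathbb E\Big[\frac{\sqrt{I_t}}n+\frac{\sqrt{H_t}}{n^{5/4}}\Big]\le C_\eta\big(\sqrt{m/T}+n^{-1/4}\big).\tag{18}$$

*5) Comparison with the benchmark.* As in online gradient descent [15], expand $\|K_t-\eta^3\Gamma_t-Y\|_F^2$, use that projection is nonexpansive, and sum over $t$. For every realization,
$$\frac1T\sum_t[\varphi_t(K_t)-\varphi_t(Y)]\le\frac{L^3m}{2\eta^3T}+\frac{L^4\eta^3}{2}.\tag{19}$$

By (16), $\mathbb E_t\Psi(K_t)\le\mathbb E_tF_f(X_t)+\varphi_t(K_t)+C\eta$. Apply Proposition III.5 with $\pi=\pi_t$, $z=(1-\eta)z_t$ and $\bar z=z_{t+1}$. With $\bar M_t^2=1+\mathbb E_tM(f)^2$, this gives
$$\begin{aligned}\mathbb E_t[\Psi(K_t)-\Psi(Y)]\le{}&\mathbb E_t[\varphi_t(K_t)-\varphi_t(Y)]+C\bar M_t\big(\eta+|z_{t+1}-z_t|\big)\\&+C_\eta\Big(\frac{\sqrt{I_t}}n+\frac{\sqrt{H_t}}{n^{5/4}}\Big).\end{aligned}$$
Take expectations and average over $t$. Since $\mathbb E\bar M_t^2\le C$, Cauchy–Schwarz and (17) control the middle term. Bounds (18) and (19) control the others. By convexity of $\Psi$, (6) and (15),
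$$\mathbb E[\Phi(\hat K)-\Phi^*]\le C\eta+C_\eta\big(\sqrt{m/T}+n^{-1/4}\big).\tag{20}$$

*6) Budget and certificate.* Choose $\eta$, then an integer ratio $T/m$, and then $n_0$, so that the right side of (20) is at most $\varepsilon\delta/6$. Since $\Phi(\hat K)\ge\Phi^*$, Markov's inequality gives $\Phi(\hat K)\le\Phi^*+\varepsilon/2$ with probability at least $1-\delta/3$.

The expected number of samples is $T(n+1)+\frac Tn\binom{n+2}2\le5Tn$. Stop and return $\hat K=0$ if the algorithm is about to exceed $15Tn/\delta$ samples. This happens with probability at most $\delta/3$.

In either case, set
$$\hat\Phi=\mathbb E[\Phi(\hat K)\mid\mathrm{data}]+\varepsilon/4.$$
Given the data and the coin flips, $\Phi(\hat K)$ is the maximum of a GP with variances at most $L^2/n$. The upper tail in (F2) gives the first claim. The lower tail gives $\hat\Phi\le\Phi(\hat K)+\varepsilon/2$ except with probability $e^{-n\varepsilon^2/32L^2}$. This is at most $\delta/3$ after increasing $n_0$, and a union bound gives the second claim. ∎

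**Remark III.7.** The output is a certificate of the form used in [1]. Put $\hat A=A+B\hat K$ and
$$Q=\hat\Phi P-\tfrac12\big(P\hat A+\hat A^\top P\big).$$
Then $\Phi(\hat K)\le\hat\Phi$ says exactly that $x^\top Pd(x)\le x^\top Qx$ on $\partial\mathcal S$. The matrix inequality (10c) of [1], at level $\gamma=1$, holds for this $Q$ and $\hat K$ exactly when $\hat\Phi\le0$.

## IV. Lower bounds on the number of samples

A sample consists of $n$ numbers, so one might hope that $O(m)$ samples determine the $nm$ entries of the gain. We first show that this is false. We then compare Theorem III.6 with designs based on confidence bands.

### A. A plant that requires order $nm$ samples

In the following plant, the critical boundary points lie near $e_1$. The gain has to cancel about $nm$ second derivatives of the single component $f_1$, and each sample reveals only one value of $f_1$.

**Theorem IV.1.** *For every $\ell>0$ there are $L_0,\varepsilon_0>0$ with the following property. For all $1\le m\le n/2$ there is a plant with controllable $(A,B)$ that satisfies Assumptions II.1 and II.2 with $L=L_0$, such that*
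$$\mathbb P(\Phi^*\le-\varepsilon_0)=1-o(1),$$
*while every $nm/8$-sample procedure has*
$$\mathbb P(\Phi(\hat K)\ge\varepsilon_0)=1-o(1).$$
*Here $o(1)\to0$ as $n\to\infty$, uniformly over $m$ and the procedure.*

*Proof.* In this proof, the constants $C,C_0,c_1,c_2$ depend only on $\ell$.

*1) The plant.* Let $r\in(0,1/2]$ be a small constant, chosen at the end. Put $a=\sqrt{1-r^2}$ and $\bar u=r^{-3}$, and take
$$P=I,\qquad B=[e_1,\dots,e_m],\qquad\mathbb U=[-\bar u,\bar u]^m.$$
A gain is admissible exactly when all its rows have norm at most $\bar u$.

Write $x=x_1e_1+y$ with $y\perp e_1$, and let $y_u$ be the part of $y$ in coordinates $m+1,\dots,n$. Let $F(x)=x^\top f(x)$, and let $b$ and $W$ be its gradient and Hessian in $y$ at $ae_1$.

By (4), there is $C_0\ge1$ such that, with probability $1-o(1)$, the first three derivatives of $F$ have norm at most $C_0$ on $\{|x|\le2\}$. The variables $F(ae_1)$ and $W_{jj}$ are centered Gaussians with variance at most $C/n$. With probability $1-o(1)$, they are all at most $r^3$ in absolute value. Steps 2 and 4 take place on these two events.

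For a constant $\kappa$ chosen below, take $c_\mu=2a\bar ue_1$ and a diagonal $A$ such that, on the unit sphere,
$$x^\top(Ax+c_\mu)=\bar u\sum_{j\le m}x_j^2-C_0|y_u|^2-\bar u(x_1-a)^2-\kappa.\tag{21}$$
Then add to $A$ the skew-symmetric tridiagonal matrix with ones on the subdiagonal. This preserves (21) and makes $(A,e_1)$, and hence $(A,B)$, controllable.

*2) A safe gain exists.* Let $K'$ have first row $b^\top/a$, entries $K'_{jl}=W_{jl}$ for $2\le j\le m$ and $l>j$, and zeros elsewhere. Its rows have norm at most $2C_0$, and $K'_{jj}=0$. With $\tau=4C_0^2/\bar u$, the gain $K=-(\bar u-\tau)B^\top-K'$ is admissible for small $r$, because $(\bar u-\tau)^2+4C_0^2\le\bar u^2$. Moreover,
$$x^\top BK'x=\frac{x_1}{a}b^\top y+\frac12y^\top Wy-\frac12y_u^\top Wy_u-\frac12\sum_{j=2}^mW_{jj}y_j^2.$$

Let $\Delta=|x_1-a|$. On the sphere, $|y|^2\le r^2+2\Delta$, so $|y|^3\le C(r^3+\Delta)$. Taylor's formula gives
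$$F(x)-x^\top BK'x-C_0|y_u|^2\le C(r^3+\Delta).$$
By (21),
$$\Phi^*\le-\kappa+Cr^3+\max_{\Delta\ge0}(C\Delta-\bar u\Delta^2)\le-\kappa+Cr^3.\tag{22}$$

*3) Some derivatives are not cancelled.* Give the procedure complete knowledge of $f_2,\dots,f_n$. At the point $ae_1$, and for $j,l\ge2$,
$$b_l=a\,\partial_lf_1+f_l,\qquad W_{jl}=a\,\partial_j\partial_lf_1+\partial_jf_l+\partial_lf_j.$$
If $m\ge2$, let $Z$ collect the variables $\ell^2\sqrt n\,\partial_j\partial_lf_1(ae_1)$ with $2\le j\le m<l$. If $m=1$, let it collect $\ell\sqrt n\,\partial_lf_1(ae_1)$ with $l>1$. By (3), $Z$ is standard Gaussian. Its dimension is $D=\max(m-1,1)(n-m)\ge nm/4$.

At most $D/2$ values of $f_1$ are observed. By (F1), the posterior covariance of $Z$ is still the identity on a subspace of dimension at least $D/2$. For any estimator $\hat Z$, the error $|Z-\hat Z|^2$ therefore stochastically dominates a chi-square variable with at least $D/2$ degrees of freedom. It exceeds $D/4$ with probability $1-o(1)$. Some row of $Z-\hat Z$ then has squared norm at least $(n-m)/4\ge n/8$.

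Use $-\hat K_{jl}$ as an estimate of $W_{jl}$, or $-a\hat K_{1l}$ as an estimate of $b_l$ when $m=1$. With $c_1=\min(\ell^{-1},\ell^{-2})/4$, we obtain with probability $1-o(1)$:
$$\begin{aligned}&\sum_{l>m}(\hat K_{jl}+W_{jl})^2\ge c_1^2\ \text{ for some }2\le j\le m,&&\text{if }m\ge2,\\&\sum_{l>1}(a\hat K_{1l}+b_l)^2\ge c_1^2,&&\text{if }m=1.\end{aligned}\tag{23}$$

*4) The returned gain is unsafe.* Let $v$ be the unit vector, supported on the coordinates $l>m$, in the direction of the error in (23). Admissibility gives $\bar u+\hat K_{ii}\ge0$ for all $i\le m$.

If $m\ge2$, put $y=r(\sqrt{1-t^2}\,e_j+tv)$ with $t\in(0,1)$. Average the objective in (2) over the two boundary points $ae_1\pm y$. The terms linear in $y$ cancel, and
$$\Phi(\hat K)\ge-\kappa-Cr^3+r^2\big(c_1t\sqrt{1-t^2}-2C_0t^2\big).$$
Fix $t$ so small that the bracket is positive, and call its value $2c_2$.

If $m=1$, evaluation at $ae_1+rv$ gives $\Phi(\hat K)\ge-\kappa+c_1r-Cr^2$. For small $r$, this is at least $-\kappa+2c_2r^2$.

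Set $\kappa=c_2r^2$, and choose $r$ so small that the terms $Cr^3$ here and in (22) are at most $c_2r^2/2$. The theorem follows with $\varepsilon_0=c_2r^2/2$ and $L_0=r^{-3}$. ∎

### B. Designs based on confidence bands

Let $P=I$ and $\mathcal C=\{\pm n^{-1/2}\}^n\subset\partial\mathcal S$. Write $\bar f$ for the posterior mean.

**Proposition IV.2.** *Let Assumption II.1 hold and fix an integer $k\ge1$. There is $c_k>0$, depending only on $k$ and $\ell$, such that the following holds for large $n$ and any data with at most $n^k$ samples.*

*(a) At half or more of the points $x\in\mathcal C$, we have $\mathbb E[|f(x)-\bar f(x)|^2\mid\mathrm{data}]\ge c_k^2$.*

*(b) Let $w(x)\ge0$ be determined by the data. Suppose that, with posterior probability at least $1/2$, $|f_i(x)-\bar f_i(x)|\le w(x)$ for all $i$ and all $x\in\mathcal C$. Then $\max_{\mathcal C}w\ge c_k$.*

*Proof.* Use (3) with $z=0$, put $p=k+1$, and reveal every array other than $G_p$. By (F1), this can only decrease posterior variances. On the sphere, the remaining centered part of $f_i$ is
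$$\sqrt{\alpha/n}\,\big\langle g,(I-\Pi)x^{\otimes p}\big\rangle,\qquad\alpha=e^{-1/\ell^2}\ell^{-2p}/p!.$$
Here $g$ is standard Gaussian and $\Pi$ is an orthogonal projection of rank at most $n^k$.

For independent uniform $x,x'\in\mathcal C$, Cauchy–Schwarz in the Frobenius norm gives
$$\mathbb E|\Pi x^{\otimes p}|^2\le n^{k/2}\big(\mathbb E(x^\top x')^{2p}\big)^{1/2}=O(n^{-1/2}).$$
So at least half of the points have $|\Pi x^{\otimes p}|\le1/4$. Summing the variances over $i$ proves (a).

By Hoeffding's inequality, each $x$ has $|x^\top x'|>1/2$ for at most a fraction $2e^{-n/8}$ of the points $x'$. We can therefore greedily select at least $e^{n/8}/4$ points with $|\Pi x^{\otimes p}|\le1/4$ and with pairwise $|x^\top x'|\le1/2$. Their vectors $(I-\Pi)x^{\otimes p}$ are at distance at least $1/2$ from each other.

The posterior increments of $f_1$ between these points thus have standard deviation at least $\frac12\sqrt{\alpha/n}$. By (F4), the posterior mean of $\max_{\mathcal C}(f_1-\bar f_1)$ is at least $2c_k$, for a small enough $c_k$. By (F2), this maximum exceeds $c_k$ with posterior probability greater than $1/2$ for large $n$. This proves (b). ∎

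At a point $x\in\mathcal C$, the worst case of $x^\top f(x)$ over the band is $x^\top\bar f(x)+\sqrt n\,w(x)$. By (4), $\mathbb E\max_{\mathcal C}|\bar f|\le C$. Under the hypothesis of (b), this worst case therefore exceeds $c_k\sqrt n/2$ somewhere, with probability $1-o(1)$.

For example, take $c_\mu=0$, $B=e_1$, $\mathbb U=[-1,1]$ and $A+A^\top=-2\lambda I$ with a large constant $\lambda$. By (4), $\Phi^*\le-1$ with probability $1-o(1)$. Theorem III.6 certifies this plant from $O(n)$ samples, with any fixed confidence. The worst-case test over the band rejects every admissible gain with probability $1-o(1)$, for every polynomial sample budget.

This applies to Algorithm 1 of [1] whenever its multiplier is large enough for the band to hold simultaneously. With a fixed multiplier such as 3, we have $w\le3/\sqrt n$, and (b) shows that the band does not have even 50% simultaneous coverage.

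## V. Conclusion

For a given well-conditioned ellipsoid and the normalized squared exponential prior, the worst-case sample complexity of matching the fully informed linear safety design is $\Theta(nm)$. This holds for small fixed accuracy, fixed confidence and large $n$, with the lower bound proved for $m\le n/2$. Worst-case designs over simultaneous componentwise bands can need superpolynomially many samples.

The upper bound uses exact, closely spaced samples at freely chosen states. Its constant depends strongly on the accuracy and has not been optimized. The procedure evaluates posterior laws on an exponentially large net. We leave open whether the same order can be reached in polynomial time, from noisy trajectory data, or when the shape of the ellipsoid is also optimized.
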